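# A Short Proof of the Regret Bound for Bandits with Concave Aggregated Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with concave aggregated reward (BCAR), an agent observes only the increments of an unknown concave function of its accumulated hidden values. The main theorem of Yu et al. [2024] bounds the relative regret of their algorithm SW-BCAR by $O((K\log T/T)^{1/3}\log K)$. We give a short and complete proof. Hoeffding's inequality is applied once, to the hidden values, and the algorithm is then analyzed deterministically by summation by parts. The same lemmas prove the bound for their second algorithm, SWUCB-BCAR. We also make explicit how the main bound depends on the best mean value, and show that no algorithm can avoid such a dependence.

## 1 Introduction

In the multi-armed bandit (MAB) problem, an agent repeatedly chooses among $K$ arms of unknown quality and collects the sum of their outputs. Yu et al. [2024] introduced BCAR to model diminishing returns, as in an advertising campaign that gradually exhausts its audience. In BCAR the outputs are hidden, and the agent is paid an unknown concave function of their sum. The algorithm SW-BCAR eliminates arms by comparing their rewards over sliding windows.

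The published argument for its regret bound is a sketch, and we know of no other proof. The sketch uses concentration for both the hidden values and the observed rewards. It classifies the arms by comparison with the best final survivor, and estimates the reward lost to each class.

**Challenges.** (1) A reward is a value multiplied by a random weight, which depends on that value and on the whole past. (2) The weights may fall so fast that a few samples decide a comparison. (3) The regret must be small relative to the optimum, which may be bounded in $T$.

**Contributions.** (1) We prove the main theorem (Theorem 2) for every admissible reward function, without smoothness or Lipschitz assumptions. The proof needs no martingale inequality, no expectation of a windowed reward and no classification of the arms. (2) We derive the bound for SWUCB-BCAR (Theorem 3) from the same lemmas. (3) The original statement of Theorem 2 suppresses the best mean value $\mu^*$. A factor $1/\mu^*$ enters its sketch when an additive loss in mean value is converted to a relative loss. We display this factor, and show that no bound can be uniform in $\mu^*$ (Theorem 1). For fixed arms and large $T$, the factor disappears (Remark 1).

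## 2 Problem Formulation and Preliminaries

There are $K\ge2$ arms and $T\ge2$ rounds. Arm $a$ produces independent *values* from a distribution on $(0,1]$ with mean $\mu(a)$. An arm $a^*$ has the largest mean $\mu^*$. The unknown function $f:[0,\infty)\to[0,\infty)$ is concave, non-decreasing and not identically zero. In round $t$:

- The agent pulls an arm $a_t$, which produces a hidden value $v_t$. Put $S_t=v_1+\dots+v_t$ and $S_0=0$.
- The agent observes the *reward* $r_t=f(S_t)-f(S_{t-1})$.

The *weight* of round $t$ is $w_t=r_t/v_t$. The weights are slopes of consecutive chords of $f$, so
$$w_1\ge w_2\ge\dots\ge w_T\ge0 .$$

**Regret.** Let $\mathrm{OPT}$ be the maximum of $\mathbb E f(S_T)$ over all sequences of arms, and let $\mathbb E[\mathcal R(T)]=\mathrm{OPT}-\mathbb E f(S_T)$. The relative regret $\mathbb E[\mathcal R(T)]/\mathrm{OPT}$ is at most $1$. We also use the ordinary pseudo-regret
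$$P=\sum_{t=1}^T\bigl(\mu^*-\mu(a_t)\bigr).$$
Logarithms are natural unless a base is shown. From here on, all constants in $O(\cdot)$ are absolute.

The following lower bound explains why $\mu^*$ appears in Theorem 2. It is not used in the later proofs.

**Theorem 1.** *For every $T$ and every algorithm, there is an instance with $K=2$ and $f(x)=x$ whose relative regret is at least $1/2-2/T$.*

*Proof.* When both arms always produce $T^{-3}$, some arm $a$ is pulled at most $T/2$ times in expectation. Change $a$ so that it produces $1$ with probability $T^{-2}$, and $T^{-3}$ otherwise. The two runs can be coupled to agree with probability at least $1-1/T$, so $a$ is now pulled at most $T/2+1$ times in expectation. Hence $\mathbb E S_T\le T^{-2}+T^{-2}(T/2+1)$, whereas $\mathrm{OPT}\ge1/T$. ∎

## 3 Fundamental Case

Both algorithms keep a shrinking set $B$ of *reserved* arms, initially all arms, and pull them in a fixed cyclic order. We describe their comparisons with a window length $l$ and a margin $\lambda\ge1$. SW-BCAR needs only $\lambda=1$.

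**Definition 1.** A *pass* is one trip through the reserved arms. For a given $l$, *block* $k=0,1,\dots$ consists of passes $2lk+1,\dots,2l(k+1)$. A block is *complete* if it is followed by another round. The weight of the last round of a complete block $k$ is denoted by $W_k$.

**Definition 2.** An $(l,\lambda)$-*test* of $a$ against another reserved arm $b$ takes place just after a pull of $a$. Arm $a$ *wins* if the sum of its last $l$ rewards exceeds $\lambda$ times the sum of the last $l$ rewards of $b$. Once $a$ has won $l$ consecutive tests against $b$, we say that $a$ *beats* $b$. This relation is permanent, and no arm beats itself.

Tests are made only when both arms have been pulled at least $l$ times, and they are always made from pass $l+1$ on. The pulls used in a test alternate as $b,a,b,a,\dots,b,a$. Thus each pull of $a$ has weight at most that of the pull of $b$ paired with it.

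**Key idea.** Among $l$ consecutive wins, we examine the window that starts at a maximum of the partial sums of the value differences. This removes the weights, however fast they fall, and shows that a much worse arm cannot beat a better one. Conversely, if a much better arm fails to beat a worse one during a block, the weight drops sharply. After a few such drops $f$ is nearly flat, and the remaining choices hardly matter.

> **Algorithm 1: SW-BCAR** [Yu et al., 2024]
>
> Let $m=\lceil (T/K)^{2/3}\log^{1/3}T\rceil$. Pull the reserved arms cyclically. From pass $m+1$ on, run the $(m,1)$-test of the pulled arm against every other reserved arm. Whenever one arm comes to beat another, apply the following steps until neither is possible.
>
> **(R1)** If $a\in B$ beats at least $|B|/2$ arms of $B$, remove all of those arms.
>
> **(R2)** If $b\in B$ is beaten by at least $|B|/2$ arms of $B$, remove $b$.

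Remark 2 compares this description with the original text and pseudocode. Note that every step leaves, for each arm it removes, a reserved arm that beats it.

For the analysis, draw the successive values $v_a(1),\dots,v_a(T)$ of each arm in advance. Put $\delta_n=\sqrt{2\log T/n}$. Then $\delta_n$ decreases, $n\delta_n$ increases, and $n\delta_n\ge1$.

**Definition 3.** A run is *good* if, for every arm $a$ and every interval $I\subseteq\{1,\dots,T\}$ of any length $n\ge1$,
$$\Bigl|\sum_{i\in I}\bigl(v_a(i)-\mu(a)\bigr)\Bigr|\le n\delta_n. \tag{1}$$
A run is *saturated* if $w_T\le w_\tau/T^2$ for some round $\tau$ with $S_\tau\ge1$.

Hoeffding's inequality [Hoeffding, 1963] says that a sum of $n$ independent $[0,1]$-valued variables differs from its mean by more than $s$ with probability at most $2e^{-2s^2/n}$. So for $K\le T$, a run fails to be good with probability at most $KT^2\cdot2T^{-4}\le2/T$.

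**Theorem 2.** *For every BCAR instance, SW-BCAR satisfies*
$$\frac{\mathbb E[\mathcal R(T)]}{\mathrm{OPT}}=O\!\left(\frac1{\mu^*}\cdot\frac{(K\log T)^{1/3}\log K}{T^{1/3}}\right).$$

The first lemma removes $f$ from the problem.

**Lemma 1.** *Let $K\le T$ and $p\ge0$. If $P\le p$ in every good unsaturated run, then*
$$\frac{\mathbb E[\mathcal R(T)]}{\mathrm{OPT}}\le\frac{p+\sqrt{2KT\log T}}{\mu^*T}+\frac3T .$$

*Proof.* Jensen's inequality and monotonicity give $\mathrm{OPT}\le F:=f(\mu^*T)$. So the relative regret is at most the expectation of the loss $1-f(S_T)/F$. Runs that are not good contribute at most $2/T$.

In a saturated run, $f(S_T)\ge\sum_{t\le\tau}w_tv_t\ge w_\tau$. By concavity,
$$F\le f(S_T+T)\le f(S_T)+Tw_T\le(1+1/T)f(S_T),$$
so the loss is at most $1/T$.

In a good unsaturated run, (1) and Cauchy–Schwarz give $S_T\ge\mu^*T-p-\sqrt{2KT\log T}$. Now use $f(x)\ge F\min\{1,x/(\mu^*T)\}$, which holds because $f$ is concave, non-decreasing and non-negative. ∎

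Suppose that $\delta_l\le\mu^*/2$ and that block $0$ contains at least $l$ pulls of $a^*$. In a good run these pulls have total value at least $l(\mu^*-\delta_l)\ge l\delta_l\ge1$. If the run is also unsaturated, every complete block $k$ therefore satisfies
$$W_k\ge w_T>W_0/T^2. \tag{2}$$

The next two lemmas use Abel's inequality. If $u_1\ge\dots\ge u_l\ge0$ and $z_1+\dots+z_j\le M$ for $j=1,\dots,l$, then, with $u_{l+1}=0$,
$$\sum_{i=1}^l u_iz_i=\sum_{j=1}^l(u_j-u_{j+1})(z_1+\dots+z_j)\le u_1M. \tag{3}$$

**Lemma 2.** *In a good run, if $a$ beats $b$ in the $(l,\lambda)$-tests, then $\mu(a)+\delta_l>\lambda(\mu(b)-\delta_l)$.*

*Proof.* The $l$ winning tests use consecutive values $x_1,\dots,x_{2l-1}$ of $a$ and $y_1,\dots,y_{2l-1}$ of $b$. Let $u_i$ be the weight of $x_i$, and put $z_i=x_i-\lambda y_i$. The weight of $y_i$ is at least $u_i$, so
$$\sum_{i=s+1}^{s+l}u_iz_i>0\qquad(s=0,\dots,l-1).$$
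Let $s$ be the first maximizer of $Z_s=z_1+\dots+z_s$ over $0\le s\le2l-1$. If $s<l$, then all partial sums of $z_{s+1},\dots,z_{s+l}$ are non-positive, and (3) contradicts the display. Hence $s\ge l$ and $Z_s>Z_0=0$. Divide by $s$, and apply (1) with $\delta_s\le\delta_l$. ∎

**Lemma 3.** *In a good run, let $a$ and $b$ be reserved at the end of a complete block $k\ge1$. If $a$ does not yet beat $b$ in the $(l,\lambda)$-tests, then*
$$\bigl(\mu(a)-\lambda\mu(b)\bigr)W_k\le3\lambda\delta_lW_{k-1}.$$

*Proof.* We may assume $\mu(a)>\lambda\mu(b)$, so $a\ne b$. Arm $a$ lost one of its tests against $b$ in the last $l$ passes of the block, and this test uses only pulls from the block. Let its values be $x_i$ for $a$ and $y_i$ for $b$, with weights $u_i$ and $u_i'$ respectively. Then
$$W_{k-1}\ge u_1'\ge u_1\ge u_2'\ge\dots\ge u_l'\ge u_l\ge W_k .$$
Put $h=l\delta_lW_{k-1}\ge W_{k-1}$. The interlacing gives $\sum u_i'\le\sum u_i+h$. Applying (3) to $\mu(a)-x_i$ and to $y_i-\mu(b)$, with $M=l\delta_l$ from (1), we obtain
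$$\mu(a)\sum u_i-h\le\sum u_ix_i\le\lambda\sum u_i'y_i\le\lambda\Bigl(\mu(b)\sum u_i'+h\Bigr)\le\lambda\Bigl(\mu(b)\sum u_i+2h\Bigr).$$
Rearrange and use $\sum u_i\ge lW_k$. ∎

For SW-BCAR take $l=m$, $\lambda=1$ and $\delta=\delta_m$. By Lemma 2, in a good run any arm that beats $b$ has mean greater than $\mu(b)-2\delta$.

**Lemma 4.** *In a good run of SW-BCAR, $B$ always contains an arm of mean at least $\mu^*-4\delta\log_2K$.*

*Proof.* Consider a moment with $|B|=n\ge2$, and let $b$ be a best reserved arm. We claim that the best reserved mean stays at least $\mu(b)-4\delta$ up to and including the first step, if any, that leaves at most $n/2$ arms. This is clear while $b$ is reserved.

If (R1) removes $b$, that step leaves at most $n/2$ arms, one of which beats $b$.

If (R2) removes $b$, the arms beating $b$ form at least half of the current set and have means above $\mu(b)-2\delta$. The claim holds while one of them remains. A step that removes the last of them leaves at most $n/2$ arms. One of these beats that last arm, and so has mean above $\mu(b)-4\delta$.

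Apply the claim afresh after each halving. At most $\log_2K$ stages begin with two or more arms, and a sole arm is never removed. ∎

*Proof of Theorem 2.* Put $\varepsilon=(K\log T/T)^{1/3}$ and $\eta=9\varepsilon$. We may assume $\varepsilon\le\mu^*/81$, since otherwise the bound is trivial. As $m=\lceil\varepsilon T/K\rceil=\lceil\varepsilon^{-2}\log T\rceil$, we have
$$K\le T,\qquad Km\le2\varepsilon T,\qquad 6\delta\le\eta\le\mu^*/9,\qquad\eta^2\le\varepsilon .$$
Define $L$ by $T^2=\eta^{-L}$. Since $T^2\le(T/\log T)^4=K^4\varepsilon^{-12}$, we have $L\le4\log_2K+24$.

Fix a good unsaturated run. No arm is removed in the first $m$ passes, so (2) holds. At the end of a complete block $k$, let $a$ and $b$ be best and worst reserved arms, and put $d_k=\mu(a)-\mu(b)$.

Neither removal step is possible at that moment. Thus $a$ beats fewer than half of the reserved arms, and fewer than half of them beat $b$. Some $c\in B$, possibly $a$ or $b$, is therefore not beaten by $a$ and does not beat $b$. Adding Lemma 3 for $(a,c)$ and for $(c,b)$ gives
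$$d_kW_k\le\eta W_{k-1}\qquad(k\ge1).$$
Since $d_k$ is non-increasing, iteration gives $d_k^{\,k}W_k\le\eta^kW_0$. By (2),
$$d_k\le\eta\,T^{2/k}=\eta^{1-L/k}. \tag{4}$$
In particular, $d_k\le\sqrt\eta$ for $k\ge2L$, and $d_k\le e\eta$ for $k\ge2\log T$.

Each block has at most $2Km$ rounds, and each round adds at most $1$ to $P$. By Lemma 4, a round of block $k+1$ adds at most $4\delta\log_2K+d_k$. Use the bound $1$ for block $0$ and for $k<2L$, and the two bounds on $d_k$ for the remaining blocks. This gives
$$P\le(4\delta\log_2K+e\eta)\,T+2Km\bigl(2L+2+2\sqrt\eta\log T\bigr).$$
Finally, $2\sqrt\eta\log T=L\sqrt\eta\log(1/\eta)\le L$, so $P=O(\varepsilon T\log K)$. Lemma 1 completes the proof, because $\sqrt{K\log T/T}=\varepsilon^{3/2}$ and $1/T\le\varepsilon^3$. ∎

**Remark 1 (large horizons).** Fix the arms, and let $T$ be so large that $\varepsilon\le\mu^*/81$ and every nonzero difference of means exceeds $\sqrt\eta\ge2\delta$. In a good unsaturated run, Lemma 2 shows that only an optimal arm can beat an optimal arm, so one is always reserved. By (4), $d_k=0$ for $k\ge2L$. Hence $P\le2Km(2L+2)\mu^*$, and Lemma 1 bounds the relative regret by $8(L+1)\varepsilon+o(\varepsilon)$. Theorem 2 therefore holds without the factor $1/\mu^*$ for all $T$ beyond a threshold that depends on the arms but not on $f$.

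**Remark 2 (the removal rule).** Step (R1) removes all arms beaten by $a$ together, as the text of Yu et al. prescribes. The thresholds are those of their pseudocode. The threshold $(|B|-1)/2$ in their text also works: (R1) then leaves at most two thirds of $B$, and Lemma 4 holds with $\log_{3/2}K$.

Their pseudocode lists the removals one at a time. Re-testing the threshold in the middle of a batch would give a rule different from the one in their text, and would affect only Lemma 4. For that variant, charging $2\delta$ per removal proves Theorem 2 with $K$ in place of $\log K$, and Remark 1 holds unchanged. We claim no more for it.

## 4 Parametric Case

Now the agent knows a number $\sigma>1$ with $\mu^*\ge1/\sigma$.

> **Algorithm 2: SWUCB-BCAR** [Yu et al., 2024]
>
> Pull the reserved arms cyclically. For every $l\le T$ with $\sigma\delta_l<1$, run the $(l,\lambda_l)$-tests, where $\lambda_l=(1+\sigma\delta_l)/(1-\sigma\delta_l)$. Remove an arm as soon as it is beaten for some $l$.

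**Theorem 3.** *If $\mu^*\ge1/\sigma$, then SWUCB-BCAR satisfies*
$$\frac{\mathbb E[\mathcal R(T)]}{\mathrm{OPT}}=O\!\left(\frac{K^{1/2}\sigma\log T}{T^{1/2}}\right).$$

*Proof.* We may assume $K\le T$. Fix a good unsaturated run. Since $\delta_l\le\sigma\delta_l\mu^*$, we have $\mu^*+\delta_l\le\lambda_l(\mu^*-\delta_l)$. By Lemma 2, $a^*$ is never removed.

Let $b$ have relative gap $\Delta_b=1-\mu(b)/\mu^*>0$, and let $N_b$ be its number of pulls. Take $l=\lceil450\sigma^2\log T/\Delta_b^2\rceil$ and $x=\sigma\delta_l\le\Delta_b/15$. Then $\delta_l\le x\mu^*\le\mu^*/2$ and $\lambda_l\le1+3x\le2$, so
$$\mu^*-\lambda_l\mu(b)\ge12x\mu^*,\qquad3\lambda_l\delta_l\le6x\mu^*.$$
Suppose that $b$ is reserved at the end of a complete block $k$. Lemma 3, applied to $(a^*,b)$ in blocks $1,\dots,k$, gives $W_k\le2^{-k}W_0$. By (2), $k<2\log_2T$. Therefore
$$N_b\le2l(2\log_2T+2)=O(\sigma^2\log^2T/\Delta_b^2).$$
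It follows that $\Delta_bN_b=O(\sigma\sqrt{N_b}\log T)$. By Cauchy–Schwarz,
$$P=\mu^*\sum_b\Delta_bN_b=O(\mu^*\sigma\sqrt{KT}\log T).$$
Apply Lemma 1 with $1/\mu^*\le\sigma$. ∎

## 5 Related Work

**Bandits with Concave Aggregated Reward.** The model, both algorithms and the rates in Theorems 2 and 3 are due to Yu et al. [2024]. From their sketches we take the weights, the benchmark $f(\mu^*T)$ and the observation that a poor arm survives only if the slope falls quickly. The estimate in Lemma 4 and the gap-dependent window in Section 4 also appear there. None of their results is assumed here. The simplification comes from the deterministic Lemmas 2 and 3, the treatment of saturated runs, and the single recursion for $d_k$.

**The Stochastic MAB Problem.** Round-robin elimination is studied by Even-Dar et al. [2006]. Drawing all values in advance and working on one good event is standard, as is the final summation in Theorem 3 [Slivkins, 2019].

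**The Non-stationary MAB Problem.** Lykouris et al. [2020] let an adversary multiply all means by a common factor, and bound the additive regret of randomized algorithms. Levine et al. [2017] use sliding windows for rotting bandits, where an arm decays with its own number of pulls.

**Partial Sums and Monotone Weights.** Starting at an extremum of the partial sums is the classical device behind the rising sun lemma [Riesz, 1932] and the usual proof of the cycle lemma [Dvoretzky and Motzkin, 1947]. Tarrès and Vandekerkhove [2012] use Abel summation to control payoffs with decreasing weights in a different bandit problem.

## 6 Conclusion

The guarantees for SW-BCAR and SWUCB-BCAR rest on two consequences of Abel's inequality. Consecutive wins certify that an arm is nearly as good as its opponent, and a loss by a clearly better arm certifies a drop in the weight. Only the hidden values need a concentration inequality. We have not optimized the dependence on $\mu^*$ at finite horizons, and we do not know whether SW-BCAR needs the factor $\log K$.
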